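# Hidden saddles in gated recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed points are a standard guide to the dynamics of recurrent neural networks (RNNs), and in random RNNs their proliferation is expected to accompany chaos. Krishnamurthy, Can and Schwab predicted that an output gate breaks this link. We prove that it does, for their network with independent Gaussian couplings and smooth gates, and we show that the fixed points appear earlier than predicted. Without biases or input, there is an open region of parameters in which a network of $N$ neurons has, with probability tending to one, at least $e^{cN}$ well-separated saddles. Yet the origin attracts all but an exponentially small fraction of any ensemble of order-one initial states chosen independently of the couplings. This holds for every finite slope of the update gate and all time constants. The mean-field equations have no nonzero solution in this region, which for steep output gates includes gains below the predicted limit $\sqrt2$. The method also gives a general criterion, insensitive to architecture, for a Gaussian equation $x=Ju(x)$ with smooth Lipschitz feedback to have exponentially many solutions in a typical realization. As a further consequence, an arbitrarily weak static Gaussian input creates exponentially many saddles at any gain, provided the output gate is steep enough.

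## I. Introduction

Recurrent networks serve as models of neural circuits and as trainable dynamical systems. In both roles they are often understood by locating their fixed points and linearizing around them [1]. This practice assumes that the fixed points say something about what trajectories do.

Random networks are a natural place to test the assumption. The classical additive network becomes chaotic when its gain crosses a threshold [2]. Wainrib and Touboul [3] argued that its equilibria become exponentially numerous at the same point, so that *topological* complexity accompanies *dynamical* complexity. Krishnamurthy, Can and Schwab [4], following related work in discrete time [5], predicted that gating separates the two. In their phase diagram, equilibria proliferate when the static mean-field equations acquire a nonzero solution, which requires a gain above $\sqrt2$. Chaos appears only at a later transition. Their count rests on an informal Kac–Rice argument, and the instability that it needs was checked numerically.

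Prior rigorous work mostly concerns the *expected* number of equilibria [6]. For additive networks, Touboul [7] recently proved a variational formula for this expectation, confirming a calculation in [8]. He also showed that for some activation functions it grows exponentially while the origin is still stable. An expectation can be dominated by rare networks, however. Typical counts have been computed with replicas [9–11], including in a model where unstable equilibria coexist with an attracting fixed point [9]. They have been proved for isotropic Gaussian fields on the sphere [12, 13]. A gated network is not isotropic, and its nonlinearity does not act neuron by neuron.

In this work we prove the decoupling for typical gated networks. We first show that a mean-field state which is unstable and *nearly* self-consistent forces exponentially many exact equilibria. Exact self-consistency is not needed, so the equilibria survive after the mean-field solution has disappeared. For steep output gates, without biases or input, they survive at gains below $\sqrt2$.

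We then show that these same networks relax to rest from initial states chosen independently of the couplings. This is convergence as $t\to\infty$ at large finite $N$. The decoupling proposed in [4] is therefore real, but the mean-field bifurcation line is not the topological transition. The main text states the results, and the appendices contain the proofs.

## II. A gated network and its mean-field equations

The state consists of activities $h$, output-gate variables $r$ and update-gate variables $z$, all in $\mathbb R^N$:

$$
\begin{aligned}
\dot h&=\sigma_z(z)\odot\big[-h+J\big(\phi(h)\odot\sigma_r(r)\big)+I\big],\\
\tau_r\dot r&=-r+W\phi(h),\qquad \tau_z\dot z=-z+U\phi(h).
\end{aligned}\tag{1}
$$

Here $\phi(x)=\tanh(gx+\beta_h)$ with $g>0$. The gates are $\sigma_{r,z}(x)=\sigma(\alpha_{r,z}x-\beta_{r,z})$, where $\sigma(x)=1/(1+e^{-x})$ and $0\le\alpha_{r,z}<\infty$. The matrices $J,W,U$ have independent $\mathcal N(0,1/N)$ entries, and the static input $I$ has independent $\mathcal N(0,\sigma_I^2)$ entries. This is the model of [4], except that we place the input inside the update gate. For $\alpha_z=0$ that is only a rescaling. We call the network *unbiased* if all biases and $\sigma_I$ vanish.

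Since $\sigma_z>0$, equilibria correspond to solutions of

$$
h=J\big(\phi(h)\odot\sigma_r(W\phi(h))\big)+I.\tag{2}
$$

In the variable $\phi(h)$, this is also the fixed-point equation of the Gated Recurrent Unit [5, 14]. Our counts of equilibria therefore apply to that architecture too.

Let $G$ be a standard normal variable. The mean-field theory of [4] is expressed by

$$
q(\Delta)=\mathbb E\,\phi(\sqrt\Delta G)^2,\qquad V(\Delta)=\sigma_I^2+q\,\mathbb E\,\sigma_r(\sqrt qG)^2,\tag{3}
$$

$$
\rho(\Delta)^2=\mathbb E\,\phi'(\sqrt\Delta G)^2\,\Big[\mathbb E\,\sigma_r(\sqrt qG)^2+q\,\mathbb E\,\sigma_r'(\sqrt qG)^2\Big].\tag{4}
$$

A *mean-field solution* is a variance with $V(\Delta)=\Delta$. It is *unstable* if $\rho(\Delta)>1$.

We call a parameter point $(g,\alpha_r,\beta_h,\beta_r,\sigma_I)$ **topologically complex** if the following holds for all $\alpha_z,\beta_z,\tau_r,\tau_z$. There is $c>0$ such that, with probability tending to one as $N\to\infty$, the network has at least $e^{cN}$ equilibria which are at mutual distances at least $c\sqrt N$ and which each have at least $cN$ Jacobian eigenvalues with positive real part.

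## III. Unstable mean-field solutions force a proliferation of equilibria

### A. A criterion for general feedback

Once $W$ is fixed, Eq. (2) has the form $x=Ju(x)$, with a map $u$ that mixes all the neurons. We treat this equation in general. Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $u:\mathbb R^N\to\mathbb R^{N'}$, with $N'\le2N$, be a deterministic $C^1$ map satisfying

$$
\|Du(x)\|\le\Lambda,\qquad \|Du(x)-Du(x')\|_F\le\Lambda|x-x'|.\tag{5}
$$

Let $J$ be an $N\times N'$ matrix with independent $\mathcal N(0,1/N)$ entries.

**Theorem 1.** *For every $\Lambda\ge1$ and $\kappa\in(0,1]$ there are $\varepsilon_0,c>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. Suppose that $u$ satisfies (5), and that a standard Gaussian vector $X$ satisfies*

$$
\Big|\frac{|u(X)|^2}{N}-1\Big|\le\varepsilon,\qquad \|Du(X)\|_F\ge(1+\kappa)\sqrt N,\qquad |Du(X)X-u(X)|\ge1\tag{6}
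$$

*with probability at least $1-e^{-\varepsilon^3N}$. Then, with probability $1-O(1/N)$ uniformly in $u$, the equation $x=Ju(x)$ has at least $e^{cN}$ solutions at mutual distances at least $c\sqrt N$, each with $|\det(\mathbb 1-JDu(x))|\ge e^{cN}$.*

The first condition in (6) is approximate self-consistency, and the second is instability. The third excludes maps that are homogeneous of degree one, whose nonzero solutions cannot be isolated. The tolerance $\varepsilon$ does not shrink with $N$.

The proof measures the total weight of the approximate solutions. This weight concentrates, while instability makes the weight near any one solution exponentially smaller. There must therefore be exponentially many solutions (Appendices A and B).

### B. Consequences for the gated network

**Theorem 2.** *If a parameter point has an unstable mean-field solution $\Delta>0$, then every point in some neighborhood of it is topologically complex.*

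The proof is in Appendix C. In the unbiased network, instability is automatic. The function $\phi$ is odd and nonlinear, so the Gaussian Poincaré inequality is strict: $\Delta\,\mathbb E\,\phi'(\sqrt\Delta G)^2>q(\Delta)$. Hence

$$
\rho(\Delta)^2>V(\Delta)/\Delta\qquad\text{for all }\Delta>0.\tag{7}
$$

Every nonzero mean-field solution is thus unstable, as was observed numerically in [4].

## IV. Steep *output* gates create equilibria that mean-field theory misses

In the unbiased network $\mathbb E\,\sigma_r^2<1/2$, so $V(\Delta)<g^2\Delta/2$. For $g\le\sqrt2$ there is no nonzero mean-field solution at any gate slope. Nevertheless, equilibria proliferate.

**Theorem 3.** *There are $g_0<\sqrt2$ and $\alpha_0<\infty$ such that the unbiased network is topologically complex for all $g>g_0$ and all $\alpha_r\ge\alpha_0$.*

The mechanism is a competition between two exponential rates. Consider states for which the gate has a large effective slope $a$. Near $g=\sqrt2$ they miss self-consistency by $O(1/a)$, which costs a factor $e^{-O(N/a^2)}$. But a fraction of order $1/a$ of their gates lies near the switching threshold, and the sensitivity of those gates gains a factor $e^{cN/a}$. Appendix D proves both estimates.

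## V. Trajectories relax despite the hidden equilibria

Fix $R>0$. We call an initial state *admissible* if

$$
\frac1N\sum_ie^{h_i^2/R^2}\le2,\qquad |r|,|z|\le R\sqrt N.\tag{8}
$$

For suitable $R$ this includes all states with coordinates in a given bounded interval. It also includes, with probability tending to one, states with i.i.d. Gaussian coordinates.

**Theorem 4.** *Consider the unbiased network with $g<2$ and $V(\Delta)<\Delta$ for all $\Delta>0$. For any $\alpha_z,\tau_r,\tau_z$ and $R$ there is $c>0$ with the following property. Let $\mu_N$ be any probability law on admissible states that does not depend on the couplings. With probability tending to one, the initial states whose trajectories converge to the origin have $\mu_N$-measure at least $1-e^{-cN}$.*

The proof has two steps (Appendix E). Iterating $V$ bounds the activity, which becomes small per neuron in a time independent of $N$. A small fraction of neurons could still be strongly active at that time, and we show that such a group cannot sustain itself.

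## VI. Phase diagram for the gated network

For the unbiased network with $\sqrt2<g<2$, let $\alpha_{FP}(g)$ be the infimum of the slopes $\alpha_r$ at which a nonzero mean-field solution exists. This is the curve identified with the topological transition in [4].

**Corollary 5 (decoupling).** *The unbiased network is topologically complex, and also satisfies the conclusion of Theorem 4, in each of the following regions:*

*(i) $g_0<g\le\sqrt2$ and $\alpha_r\ge\alpha_0$;*

*(ii) $\sqrt2<g<2$ and $\alpha_{FP}(g)-\epsilon(g)<\alpha_r<\alpha_{FP}(g)$, for some $\epsilon(g)>0$.*

*Proof.* Part (i) combines Theorems 3 and 4. For (ii), note that

$$
\mathbb E\,\sigma_r(\sqrt qG)^2=\tfrac14+\tfrac14\,\mathbb E\tanh^2(\alpha_r\sqrt qG/2).\tag{9}
$$

Thus $V\le1$, and $V$ is nondecreasing in $\Delta$, $g$ and $\alpha_r$. The limits $\alpha_r\to0$ and $\alpha_r\to\infty$ show that $0<\alpha_{FP}<\infty$. As $\Delta\to0$ we have $V/\Delta\to g^2/4<1$, uniformly for bounded $\alpha_r$. By compactness, a nonzero solution therefore exists at $\alpha_{FP}$ itself. Equation (7) and Theorem 2 give complexity in a neighborhood of that point. Below $\alpha_{FP}$ we have $V(\Delta)<\Delta$ for all $\Delta>0$, so Theorem 4 applies. ∎

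The table summarizes the unbiased case. Its first row uses $\|J\|\to2$ and the bound $|h|\le g\|J\||h|$ from Eq. (2).

| Parameters | Nonzero mean-field solution | Equilibria | Trajectories in Theorem 4 |
|---|---|---|---|
| $g<1/2$ | none | only the origin | relax |
| $g_0<g\le\sqrt2$, $\alpha_r\ge\alpha_0$ | none | exponentially many | relax |
| $\sqrt2<g<2$, $\alpha_r$ just below $\alpha_{FP}$ | none | exponentially many | relax |
| $\sqrt2<g<2$, $\alpha_r\ge\alpha_{FP}$; or $g>2$ | unstable | exponentially many | not treated |

### Role of static inputs

Inputs usually stabilize additive networks [15], whereas [4] found that they can destabilize gated ones. The topological form of this effect occurs at every gain.

**Corollary 6.** *Fix any $g>0$, any $\sigma_I>0$ and any biases. The network is topologically complex for all sufficiently large $\alpha_r$.*

*Proof.* The continuous function $V$ takes values in $[\sigma_I^2,\sigma_I^2+1]$, so it has a fixed point there. On this interval $q$ and $\mathbb E\,\phi'^2$ are bounded below, while $\mathbb E\,\sigma_r'(\sqrt qG)^2\ge c\alpha_r$ for large $\alpha_r$. Hence $\rho>1$, and Theorem 2 applies. ∎

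## VII. Discussion

We have shown that a single typical network can contain exponentially many saddles and still relax to rest from almost all of a prescribed ensemble of initial states.

*Significance of the output gate:* The gate gives the mean-field equations a fold at a state that is already strictly unstable. Equilibria are exponentially numerous at the fold and do not vanish with the mean-field solution. Part of the region regarded as topologically trivial in [4] is therefore complex.

*Significance of the update gate:* At finite slope, the update gate does not move the equilibria. In the regions of Corollary 5 it also cannot stabilize the saddles that we construct or prevent relaxation.

*What remains open:* We have bounded the topological transition but have not located it, and our constants $g_0$, $\alpha_0$ and $\epsilon(g)$ are not explicit. Relaxation is also predicted in [4] for a range of slopes above $\alpha_{FP}$, and chaos beyond that range. There we prove only the proliferation of saddles. Theorem 4 does not exclude other attractors with exponentially small basins.

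## Appendix A: Details of the passage from moments to typical networks

Throughout the appendices $N$ is large, and $C,c$ are positive constants independent of $N$. We write $\gamma_s$ for the centered Gaussian density with covariance $s^2\mathbb 1$. We use standard concentration inequalities from [16], and the fact that $\|J\|,\|W\|,\|U\|\le3$ outside an event of probability $e^{-cN}$.

Let $u$ satisfy (5), and put $F(x)=x-Ju(x)$ and $v=u/\sqrt N$. Fix $L\ge1$, and let $T\subset[-L,L]^N$ be a compact set on which

$$
|x|^2/N,\ |v(x)|^2\in[\tfrac34,\tfrac32],\qquad |Du(x)x-u(x)|\ge1.\tag{A1}
$$

Let $T^+$ be the $1/N$-neighborhood of $T$. Call a pair $(x,x')$ in $T^+$ *close* if $\operatorname{dist}(v(x'),\mathbb Rv(x))\le\delta$, and *far* otherwise. Define

$$
Z=\int_T\gamma_\eta(F(x))\,dx,\qquad Q=\iint_{\rm close}\gamma_\eta(F(x))\,\gamma_\eta(F(x'))\,dx\,dx'.
$$

If all pairs in a set $B\subset T^+$ are close, then

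$$
\int_B\gamma_\eta(F(x))\,dx\le\sqrt Q.\tag{A2}
$$

**Proposition 7.** *Given $\delta\in(0,\frac12)$ and $b\in(0,1)$, there are $\varepsilon_1\in(0,b/100]$ and $\varepsilon_*>0$ with the following property. Take $\eta=e^{-\varepsilon_1N}$, and fix $\Lambda,L,\varepsilon$ with $0<\varepsilon L^4\le\varepsilon_*$. Suppose that for some number $\Omega\in[e^{-N},1]$,*

$$
\mathbb EZ\ge\Omega e^{-\varepsilon N},\qquad \mathbb EZ^2\le\Omega^2e^{\varepsilon N},\qquad \mathbb EQ\le\Omega^2e^{-bN}.\tag{A3}
$$

*Then, with probability $1-O(1/N)$ uniformly in $u$ and $T$, the map $F$ has at least $e^{bN/8}$ zeros at mutual distances at least $\delta\sqrt N/(4\Lambda)$, each with $|\det DF|\ge e^{bN/8}$.*

We study the effect of one equation at a time, as in work on perceptrons [17–19]. Here each equation is imposed to exponentially fine precision. To handle this we decompose a measure into concentrated pieces, an idea found in [20, 21].

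### 1. Adding one equation

**Lemma 8.** *Given $\delta\in(0,\frac12)$ and $b>0$, there are $C=C(\delta)$ and $\varepsilon_1=\varepsilon_1(\delta,b)>0$ with the following property. Let $\nu$ be a probability measure on pairs $(v,y)\in\mathbb R^{N'}\times\mathbb R$ with $|v|^2\le2$ and $|y|\le L$. Suppose that $\nu(\operatorname{dist}(v,\ell)\le\delta)\le e^{-bN}$ for every line $\ell$ through the origin. Let $\xi$ be standard Gaussian, let $e^{-\varepsilon_1N}\le\eta\le1$, and put $Y=\int\gamma_\eta(y-\xi\cdot v)\,d\nu$. Then for $N\ge N_0(\delta,b,L)$ and all $t\ge0$,*

$$
\mathbb P\big(Y<e^{-C(L^2+t)}\big)\le4e^{-t}+6N^{-10}.
$$

*Proof. Decomposition.* Put $M=bN/16$. Given a probability measure $\nu_0$ on such pairs, choose $m$ maximizing $\log\int e^{2Mm\cdot v}d\nu_0-M|m|^2$. Let $\pi$ be the probability measure proportional to $e^{2Mm\cdot v}\nu_0$. Comparing $m$ with $m+w/(2M)$ gives

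$$
\int e^{w\cdot(v-m)}\,d\pi\le e^{|w|^2/(4M)}\qquad\text{for all }w.\tag{A4}
$$

In particular $m$ is the mean of $v$ under $\pi$. Hence $|m|^2\le2$ and $\pi\le e^{8M}\nu_0$.

Starting from $\nu$, apply this construction to the normalized remainder and subtract $\frac12e^{-8M}\pi$. Repeat while the remainder has mass at least $\frac12$. After finitely many steps we obtain $\nu\ge\sum_jp_j\pi_j$ with $\sum_jp_j\ge\frac12$. Each $\pi_j$ satisfies (A4) and $\pi_j\le2e^{bN/2}\nu$.

It suffices to prove the lemma for each $\pi_j$ with half the stated failure probability. Indeed, Markov's inequality then bounds the probability that the failing pieces carry half of the weight $\sum_jp_j$.

*One piece.* Fix $\pi=\pi_j$ and a unit vector $e$ with $m\in\mathbb Re$. Let $v^\perp$ be the part of $v$ orthogonal to $e$. Let $\pi'$ be $\pi$ conditioned on $|v^\perp|>\delta$. The hypothesis on lines gives $\pi'\le2\pi$.

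Condition on $G=\xi\cdot e$, and assume $G^2\le20\log N$. This excludes probability at most $2N^{-10}$. Put

$$
\tilde y=y-G\,v\cdot e,\qquad s^2=|v^\perp|^2+\eta^2\in[\delta^2,3],\qquad p=\gamma_s(\tilde y).
$$

The integral $Y'=\int\gamma_\eta(\tilde y-\xi\cdot v^\perp)\,d\pi'$ has conditional mean

$$
\bar Y=\int p\,d\pi'\ge e^{-C(L^2+G^2)}\ge N^{-C'}.
$$

We claim that, conditionally and with $n=120$,

$$
\mathbb E(Y'-\bar Y)^n\le CN^{-12}\,\bar Y^n.\tag{A5}
$$

Write the left side as an integral over $n$ independent samples from $\pi'$. For $k\ne l$ put $c_{kl}=v_k^\perp\cdot v_l^\perp/(s_ks_l)$, and put $c_{kk}=0$. Since $m\in\mathbb Re$, Eq. (A4) gives

$$
(\pi'\otimes\pi')(|c_{kl}|>t)\le8e^{-M\delta^4t^2/2}.\tag{A6}
$$

With $\hat y_k=\tilde y_k/s_k$, the integrand equals $H(c)\prod_kp_k$, where

$$
H(c)=\sum_{A\subset\{1,\dots,n\}}(-1)^{n-|A|}\det(\mathbb 1+c_A)^{-1/2}\exp\Big(-\tfrac12\hat y_A^T\big[(\mathbb 1+c_A)^{-1}-\mathbb 1\big]\hat y_A\Big).
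$$

Because $\hat y_k^2=O(\log N)$, the function $H$ is analytic and bounded by a constant on the complex polydisc $|c_{kl}|\le1/\log N$. It vanishes if $c_{kl}=0$ for some $k$ and all $l$, since the terms $A$ and $A\cup\{k\}$ then cancel. Every monomial in its Taylor series thus involves all $n$ indices and has degree at least $n/2$. We distinguish three ranges of $c_*=\max|c_{kl}|$.

- If $c_*\le N^{-1/4}$, the Schwarz lemma gives $|H|\le C(N^{-1/4}\log N)^{60}\le CN^{-12}$.
- If $N^{-1/4}<c_*\le1/(2n)$, all the joint Gaussian densities in the integrand are bounded by a constant. By (A6), such samples have probability at most $Ce^{-c\sqrt N}$.
- If $c_*>1/(2n)$, the integrand is at most $\eta^{-n}$ in absolute value. Such samples have probability at most $Ce^{-M\delta^4/(8n^2)}$. Their contribution is exponentially small if $\varepsilon_1$ is small enough.

This proves (A5). Consequently $Y'\ge\bar Y/2$ outside conditional probability $N^{-10}$. The bound $\mathbb P(G^2>2t)\le2e^{-t}$ completes the proof. ∎

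### 2. The total weight is typically large

Take $\varepsilon_1=\min\{\varepsilon_1(\delta/4,b/8),\,b/100\}$ and $\varepsilon_2=\varepsilon_1/16$, and require $\varepsilon_*\le\varepsilon_2$. Put

$$
K=\Omega e^{-\varepsilon_2N},\qquad f=\log(Z+K).
$$

Let $Z_i$ be the integral $Z$ with the factor $\gamma_\eta(F_i)$ omitted, and let $\nu_i$ be the corresponding probability measure on $T$. Neither depends on row $i$ of $J$. Write $\mathbb E_i$ for expectation over that row. For $x\in T$,

$$
c_L:=e^{-L^2}/5\le\mathbb E_i\gamma_\eta(F_i(x))\le1.\tag{A7}
$$

Set $Y_i=Z/Z_i$, $f_i=\log(Z_i+K)$ and $D_i=f-f_i$. Then $D_i$ lies between $0$ and $\log Y_i$, so $\mathbb E_ie^{(D_i)_+}\le2$. Also $|D_i|\le N^2$, because $Z,Z_i\le(2L/\eta)^N$.

The event $\mathcal B_i=\{\mathbb E_iQ>\Omega^2e^{-bN/2}\}$ does not depend on row $i$ and has probability at most $e^{-bN/2}$. Work outside $\mathcal B_i$. If $Z_i<K$, then $D_i\ge-\log2$. Suppose instead that $Z_i\ge K$. For any line $\ell$ through the origin, all pairs in $B=\{x\in T:\operatorname{dist}(v(x),\ell)\le\delta/4\}$ are close. By (A2) and (A7),

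$$
c_LZ_i\nu_i(B)\le\mathbb E_i\sqrt Q\le\Omega e^{-bN/4}.
$$

Thus $\nu_i(B)\le e^{-bN/8}$, and Lemma 8 applies to $Y_i$ with $y=x_i$. Integrating its tail bound up to $N^2$, we obtain in both cases

$$
\mathbb E_i\big[D_i^2e^{(D_i)_+/2}\big]\le A:=C(\delta)L^4\qquad\text{outside }\mathcal B_i.\tag{A8}
$$

We may assume $A\ge4$. The Efron–Stein inequality now gives $\operatorname{Var}f\le2AN$.

To locate the mean of $f$, let $0<\lambda\le A^{-1/2}$. Tensorization of entropy and the inequality $1-e^x+xe^x\le x^2e^{x_+}/2$ give

$$
\operatorname{Ent}(e^{\lambda f})\le\frac{\lambda^2}2\sum_i\mathbb E\big[e^{\lambda f_i}D_i^2e^{\lambda(D_i)_+}\big].
$$

Outside $\mathcal B_i$, Jensen's inequality and (A8) imply $e^{\lambda f_i}\le e\,\mathbb E_ie^{\lambda f}$. That part of the $i$th expectation is therefore at most $eA\,\mathbb Ee^{\lambda f}$. By Hölder's inequality, the part on $\mathcal B_i$ is at most

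$$
N^4\,\mathbb P(\mathcal B_i)^{1/2}\big[\mathbb E(Z+Z_i+K)\big]^\lambda.
$$

This is $o(1)\,\mathbb Ee^{\lambda f}$, by (A3), (A7) and $e^f\ge K$. Hence $\operatorname{Ent}(e^{\lambda f})\le2\lambda^2AN\,\mathbb Ee^{\lambda f}$, and Herbst's argument yields

$$
\log\mathbb Ee^{\lambda f}\le\lambda\mathbb Ef+2\lambda^2AN.
$$

On the other hand, Hölder's inequality and (A3) give

$$
\mathbb Ee^{\lambda f}\ge\mathbb EZ^\lambda\ge\frac{(\mathbb EZ)^{2-\lambda}}{(\mathbb EZ^2)^{1-\lambda}}\ge\Omega^\lambda e^{-3\varepsilon N}.
$$

Taking $\lambda=\sqrt{\varepsilon/A}$, we find $\mathbb Ef\ge\log\Omega-5\sqrt{\varepsilon A}\,N$. Choose $\varepsilon_*$ so that $5\sqrt{\varepsilon A}\le\varepsilon_2/4$. Chebyshev's inequality then gives $f\ge\log\Omega-\varepsilon_2N/2$ with probability $1-O(1/N)$. Therefore

$$
\mathbb P(Z\ge K)=1-O(1/N).\tag{A9}
$$

### 3. From approximate to exact solutions

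Put $\omega=\eta^{1/4}$. Call $x\in T$ *regular* if $|F(x)|\le\eta N$ and the least singular value $s_{\min}$ of $DF(x)$ is at least $\omega$. Points with $|F(x)|>\eta N$ contribute at most $e^{-N^2/4}$ to $Z$. For the remaining points we show that

$$
\mathbb P\big(s_{\min}<\omega,\ \|J\|\le3\ \big|\ F(x)\big)\le N^3\omega\qquad\text{when }|F(x)|\le\eta N.\tag{A10}
$$

For a unit vector $n$, write $Du\,n=\beta u+k$ with $k\perp u$. Then $|\beta|\le2\Lambda/\sqrt N$, and

$$
DF\,n=n-\beta(x-F(x))-Jk.
$$

If $\|J\|\le3$, the norms $|k|$ and $|DF\,n|$ cannot both be at most $1/N$. Otherwise $|n-\beta x|\le5/N$, so $|\beta|\ge1/(3\sqrt N)$. The identity $\beta(Du\,x-u)=Du(\beta x-n)+k$ would then give $|Du\,x-u|=O(N^{-1/2})$, contradicting (A1).

We now use the usual row-distance argument [22]. If $s_{\min}<\omega$, some row $i$ of $DF$ is within $\sqrt N\omega$ of the span of the others. Choose a unit vector $n$ orthogonal to those other rows and depending only on them. Then $|DF\,n|\le\sqrt N\omega<1/N$, so $|k|>1/N$. Given $F(x)$ and the other rows of $J$, the entry $(DF\,n)_i$ is Gaussian with standard deviation $|k|/\sqrt N$. When $|k|>1/N$, it lies in $[-\sqrt N\omega,\sqrt N\omega]$ with probability at most $N^2\omega$. Summing over $i$ proves (A10).

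By (A3), (A9), (A10) and Markov's inequality, the following hold together with probability $1-O(1/N)$: $\|J\|\le3$, the regular points contribute at least $K/2$ to $Z$, and $\sqrt Q\le\Omega e^{-bN/4}$. We work on this event.

Let $x$ be regular, and let $B\subset T^+$ be the ball of radius $\omega^2$ around it. On $B$ we have $\|DF(x)^{-1}DF(\cdot)-\mathbb 1\|\le3\Lambda\omega$. By the contraction mapping theorem, $F$ is injective on $B$, and $F(B)$ contains the ball of radius $\omega^3/2$ around $F(x)$. That ball contains the ball of radius $\eta N$ around $0$. In particular $B$ contains a zero $x_*$. The determinant of $DF$ varies on $B$ by a factor $1+o(1)$, so a change of variables and (A2) give

$$
\frac{1-o(1)}{|\det DF(x_*)|}\le\int_B\gamma_\eta(F)\le\sqrt Q.
$$

Hence $|\det DF(x_*)|\ge e^{bN/8}$.

Finally, choose a maximal $\delta\sqrt N/(4\Lambda)$-separated family of these zeros. The balls of twice that radius around them cover the regular points. Within each such ball, all pairs from $T$ are close. By (A2), the family has at least $K/(2\sqrt Q)\ge e^{bN/8}$ members. This proves Proposition 7. ∎

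## Appendix B: Details of the criterion for general feedback

### 1. The density of pairs

For $x,x'\in T^+$ write $v=v(x)$ and $v'=v(x')$. Gaussian regression gives

$$
\mathbb E\,\gamma_\eta(F(x))=\gamma_w(x),\qquad \mathbb E\big[\gamma_\eta(F(x))\gamma_\eta(F(x'))\big]=\gamma_w(x)\,\gamma_s(x'-\theta x),\tag{B1}
$$

where

$$
w^2=|v|^2+\eta^2,\qquad\theta=v\cdot v'/w^2,\qquad s^2=|v'-\theta v|^2+\eta^2(1+\theta^2).
$$

This value of $\theta$ minimizes the last expression. We have $|\theta|\le2$ and $\eta\le s\le2$. Far pairs have $s>\delta$, and close pairs have $s^2\le\delta^2+5\eta^2$.

Both $\theta$ and $s$ depend on $x'$, and we remove this dependence by rounding. Consider pairs with $s\ge s_-$, and put $\mu=s_-/N$. Choose $\hat\theta,\hat s\in\mu\mathbb Z$ with $|\hat\theta-\theta|\le\mu$ and $\hat s-s\in[\mu,2\mu]$. Completing the square gives

$$
\frac{\gamma_s(x'-\theta x)}{\gamma_{\hat s}(x'-\hat\theta x)}\le\Big(\frac{\hat s}s\Big)^N\exp\frac{\mu^2|x|^2}{2(\hat s^2-s^2)}\le e^3.
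$$

Moreover $|v'-\hat\theta v|\le(1+1/N)\hat s$. There are $O(N^2/s_-^2)$ grid points, and each rounded density integrates to one in $x'$. Taking $s_-=\delta$ for the far pairs, we get

$$
\mathbb EZ^2\le\mathbb EQ+CN^2\delta^{-2}\,\mathbb EZ.\tag{B2}
$$

Taking $s_-=\eta$ for the close pairs, we get

$$
\mathbb EQ\le e^3\sum_{(\theta,s)}\int_{T^+}\gamma_w(x)\,\mathbb P_\xi(\mathcal E_{x,\theta,s})\,dx.\tag{B3}
$$

The sum is over a deterministic grid of $O(N^2\eta^{-2})$ points with $|\theta|\le3$ and $0<s\le2\delta$. Here $\xi$ is standard Gaussian, $x'=\theta x+s\xi$, and

$$
\mathcal E_{x,\theta,s}=\big\{x'\in T^+,\ |u(x')-\theta u(x)|\le(1+1/N)\,s\sqrt N\big\}.
$$

### 2. Proof of Theorem 1

Take $\delta=\kappa/(30\Lambda)$, $b=\kappa^2/(16\Lambda^2)$ and $L=\varepsilon^{-1/8}$. Let $T$ consist of the points of $[-L,L]^N$ that satisfy (6) and $||x|^2/N-1|\le\varepsilon$. The cube has Gaussian measure at least $\exp(-4e^{-L^2/2}N)$, and $4e^{-L^2/2}\le\varepsilon^3/2$ for small $\varepsilon$. Hence $T$ has Gaussian measure at least $e^{-\varepsilon N}$. On $T^+$ we have $\gamma_w/\gamma_1=e^{O(\varepsilon)N}$, so

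$$
e^{-C\varepsilon N}\le\mathbb EZ\le\int_{T^+}\gamma_w(x)\,dx\le e^{C\varepsilon N}.\tag{B4}
$$

We next bound $\mathbb P_\xi(\mathcal E_{x,\theta,s})$. If no point of $T^+$ lies within $2s\sqrt N$ of $\theta x$, it is at most $\mathbb P(|\xi|>2\sqrt N)\le e^{-N/2}$. Otherwise let $x_0$ be such a point. By (5) and (6),

$$
\|\mathbb E_\xi Du(x')\|_F\ge\|Du(x_0)\|_F-3\Lambda s\sqrt N\ge(1+3\kappa/4)\sqrt N.
$$

Put $H(\xi)=|u(x')-\theta u(x)|/s$. Bessel's inequality for the linear functions of $\xi$, with Gaussian integration by parts, gives $\mathbb EH^2\ge\|\mathbb E_\xi Du(x')\|_F^2$. Since $H$ is $\Lambda$-Lipschitz, its variance is at most $\Lambda^2$. Thus $\mathbb EH\ge(1+3\kappa/4)\sqrt N-\Lambda$, and Gaussian concentration gives

$$
\mathbb P_\xi(\mathcal E_{x,\theta,s})\le e^{-\kappa^2N/(8\Lambda^2)}=e^{-2bN}.
$$

As $\eta^{-2}\le e^{bN/50}$, Eqs. (B2)–(B4) give $\mathbb EQ\le e^{-bN}$ and $\mathbb EZ^2\le e^{C\varepsilon N}$ for small $\varepsilon$. Also $C\varepsilon L^4=C\sqrt\varepsilon\le\varepsilon_*$. Proposition 7 applies with $\Omega=1$. ∎

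## Appendix C: Details for the gated network

### 1. Checking the criterion

Fix $\Delta>0$, put $h=\sqrt\Delta\,x$, and define

$$
u(x)=\Delta^{-1/2}\big(\phi(h)\odot\sigma_r(W\phi(h)),\ \sigma_I\sqrt N\big)\in\mathbb R^{N+1}.
$$

Appending the column $I/(\sigma_I\sqrt N)$ to $J$ turns Eq. (2) into $x=Ju(x)$. The last coordinate is omitted if $\sigma_I=0$. Write $[y]$ for the diagonal matrix with entries $y_i$. Apart from a zero last row,

$$
Du=[\phi'\sigma_r]+[\phi\sigma_r']\,W\,[\phi'].\tag{C1}
$$

When $\|W\|\le3$, each diagonal has bounded entries and is a Lipschitz vector function of $x$. Hence (5) holds, with $\Lambda$ locally uniform in the parameters.

**Lemma 9.** *For small $\varepsilon$, outside an event of probability $Ce^{-c\varepsilon^2N}$ in $(X,W)$,*

$$
\Big|\frac{|u(X)|^2}N-\frac{V(\Delta)}\Delta\Big|\le\varepsilon,\qquad\Big|\frac{\|Du(X)\|_F^2}N-\rho(\Delta)^2\Big|\le\varepsilon,\qquad|Du(X)X-u(X)|\ge1.
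$$

*The constants are locally uniform in the parameters.*

*Proof.* Given $X$, the variables $r_i=W_i\cdot\phi(h)$ are independent $\mathcal N(0,|\phi(h)|^2/N)$. Hoeffding's inequality, first in $W$ and then in $X$, gives the first bound.

The squared row norms of (C1) are also conditionally independent, and the $i$th is at most $C(1+|W_i|^2)$. Its conditional mean is

$$
\phi'(h_i)^2\,\mathbb E\sigma_r(r_i)^2+\phi(h_i)^2\,\mathbb E\sigma_r'(r_i)^2\,\frac{|\phi'(h)|^2}N+O(N^{-1/2}).
$$

Bernstein's inequality in $W$ and Hoeffding's in $X$ give the second bound.

For the third, put $y=W(\phi'(h)\odot h)$. The $i$th coordinate of $\sqrt\Delta\,(Du\,X-u)$ is

$$
\sigma_r(r_i)\big(h_i\phi'(h_i)-\phi(h_i)\big)+\phi(h_i)\sigma_r'(r_i)\,y_i.
$$

Choose an interval on which $|h\phi'(h)-\phi(h)|\ge\frac12$. The coordinate is bounded away from zero if $h_i$ lies in this interval, $|r_i|\le1$, and $|y_i|$ is below a small constant. Given $X$, the pairs $(r_i,y_i)$ are independent centered Gaussians with bounded variances. These conditions therefore hold for $cN$ indices, outside probability $e^{-cN}$. ∎

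Now let $\Delta$ be an unstable mean-field solution at a given parameter point, and keep $\Delta$ fixed as the parameters vary. Fix $\Lambda$ and $\kappa$ such that, near that point, (5) holds and $\rho>1+2\kappa$. Next choose $\varepsilon$ small. Then shrink the neighborhood so that $|V(\Delta)/\Delta-1|\le\varepsilon/2$ throughout it. Lemma 9 with $\varepsilon/2$ and Markov's inequality show that the hypotheses of Theorem 1 hold with probability tending to one over $W$. Theorem 2 then follows from the next lemma.

### 2. A large determinant implies many unstable directions

**Lemma 10.** *For each $c>0$ there is $c'>0$ such that, with probability tending to one, every equilibrium with $|\det DF|\ge e^{cN}$ has at least $c'N$ Jacobian eigenvalues with positive real part.*

*Proof.* At an equilibrium $\partial\dot h/\partial z=0$. The spectrum thus consists of $-1/\tau_z$ and the eigenvalues of

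$$
\mathcal D=\begin{pmatrix}[\sigma_z](-\mathbb 1+J[\phi'\sigma_r])&[\sigma_z]J[\phi\sigma_r']\\ \tau_r^{-1}W[\phi']&-\tau_r^{-1}\mathbb 1\end{pmatrix}.
$$

Let $\mathcal D_0=-\operatorname{diag}([\sigma_z],\tau_r^{-1}\mathbb 1)$. The Schur complement formula gives $\det\mathcal D=\det\mathcal D_0\,\det DF$.

We claim that for each fixed $k$, with probability tending to one,

$$
\operatorname{Tr}\mathcal D^k=\operatorname{Tr}\mathcal D_0^k+O(N^{3/4})\tag{C2}
$$

simultaneously for all choices of the four diagonal matrices with entries in a fixed bounded interval.

For a fixed choice, the difference is a sum of traces of words in $J$, $W$ and diagonal matrices. Each word contains a random factor and no transposes. A word with an odd number of random factors has mean zero. With $2p$ random factors, only closed walks using each directed edge at least twice contribute. Such a walk visits at most $p$ vertices, so the mean is $O(1)$.

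On $\{\|J\|,\|W\|\le3\}$, each trace is an $O(1)$-Lipschitz function of the standardized Gaussian entries. Gaussian concentration for a Lipschitz extension bounds the probability of a deviation $N^{3/4}$ on this event by $e^{-cN^{3/2}}$. A $1/N$-net for the diagonal entries has only $e^{O(N\log N)}$ points, which proves (C2).

All eigenvalues of $\mathcal D$ and $\mathcal D_0$ lie in a fixed disc centered at zero. Given $t,\varepsilon>0$, Runge's theorem provides a polynomial $p$ within $\varepsilon$ of $\log(t-\lambda)$ on the closed left half of that disc. There $|\lambda|\le|t-\lambda|$. If $n_+$ is the number of eigenvalues with positive real part, then

$$
\log|\det\mathcal D|\le\operatorname{Re}\operatorname{Tr}p(\mathcal D)+2\varepsilon N+C_{t,\varepsilon}n_+ .
$$

Apply (C2) and subtract $\log|\det\mathcal D_0|$ to obtain

$$
cN\le\sum_i\log\Big(1+\frac t{\sigma_z(z_i)}\Big)+N\log(1+t\tau_r)+4\varepsilon N+o(N)+C_{t,\varepsilon}n_+ .
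$$

At any equilibrium $|z|^2\le9N$, and $\log(1/\sigma_z(z_i))\le C(1+|z_i|)$. Splitting at $|z_i|=M\ge1$ bounds the sum by $(C_Mt+C/M)N$ when $t\le1$. Choose $M$ large, then $t$ and $\varepsilon$ small. This gives $n_+\ge c'N$. ∎

## Appendix D: Details of the steep-gate regime

We prove Theorem 3 by checking (A3) directly. The constants are chosen in this order: a small absolute $\delta$, a large $a$, the parameters $(g,\alpha_r)$, and finally a small $\varepsilon$.

Let $|g^2-2|\le1/a$ and $\alpha_r\ge a^{3/2}$. Put $\varsigma=a/\alpha_r$ and $\Delta=\varsigma^2/g^2$. The map of Appendix C becomes

$$
u(x)=g\,\psi(x)\odot\sigma(aW\psi(x)),\qquad\psi(x)=\tanh(\varsigma x)/\varsigma.
$$

We have $1-2/a\le\mathbb E\psi(G)^2\le1$. Also $\mathbb E\sigma(tG)^2=\frac12-\mathbb E\sigma'(tG)=\frac12-O(1/t)$. Therefore $V_*:=V(\Delta)/\Delta=1+O(1/a)$. Set

$$
\Omega=\exp\Big[-\frac N2\big(\log V_*+V_*^{-1}-1\big)\Big]\in[e^{-CN/a^2},1].
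$$

Take $L=\varepsilon^{-1/8}$. Let $T$ consist of the points $x\in[-L,L]^N$ that have at least $N/5$ coordinates with $|x_i|\ge1$ and satisfy

$$
\big||x|^2/N-1\big|\le\varepsilon,\qquad\big||v(x)|^2-V_*\big|\le\varepsilon,\qquad|Du(x)x-u(x)|\ge1.
$$

On $T^+$ we have $\gamma_w/\gamma_1=\Omega e^{O(\varepsilon)N}$. Lemma 9 and the argument for (B4) give $\mathbb E_JZ\ge\Omega e^{-C\varepsilon N}$, with probability tending to one over $W$. For the two upper bounds we average over $W$ as well.

### 1. Close pairs

Fix $x\ne0$ with $|x|^2\le2N$, and fix $|\theta|\le3$ and $0<s\le2\delta$. We claim that

$$
\mathbb P_{\xi,W}(\mathcal E_{x,\theta,s})\le2e^{-c_0N/a},\tag{D1}
$$

with an absolute constant $c_0$. All constants in this argument are absolute.

Put $s'=\operatorname{dist}(\psi(x'),\mathbb R\psi(x))/\sqrt N$. At least half of the coordinates have $|\theta x_i|\le6$, and for these $\mathbb E_\xi\psi'(x_i')\ge0.9$ when $a$ is large. Apply the Bessel and concentration argument of Appendix B to the projection of $\psi(x')$ orthogonal to $\psi(x)$. It gives $s'\ge s/4$, outside probability $e^{-cN}$.

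Condition on such a $\xi$. Since $\mathcal E_{x,\theta,s}$ requires $x'\in T^+$, we may also assume that $|x'|^2\le2N$ and that $|\psi(x_i')|\ge\frac12$ for at least $N/5$ indices. These conditions do not involve $W$. With $y=W\psi(x)$, we can write

$$
W\psi(x')=\vartheta y+s'\zeta,
$$

where $\zeta$ is standard Gaussian and independent of $y$. Each $\vartheta y_i$ is a centered Gaussian with variance at most $2$.

Put $t=\max(1/a,s)$. The event $|\vartheta y_i|\le\max(1/a,s')$ has probability at least $ct$. On this event, considering separately $as'\ge1$ and $as'<1$, we have

$$
\sigma\big(a(\vartheta y_i+2s')\big)-\sigma\big(a(\vartheta y_i-2s')\big)\ge c\min(1,as')\ge c's/t.
$$

The number $\theta u_i(x)$ is determined by $y_i$. Hence, if $|\psi(x_i')|\ge\frac12$, at least one of the two events $\zeta_i\ge2$ and $\zeta_i\le-2$ forces $|u_i(x')-\theta u_i(x)|\ge cs/t$.

The pairs $(y_i,\zeta_i)$ are independent. By Chernoff's bound, this last inequality holds for at least $ctN$ indices, outside probability $e^{-ctN}$. Then

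$$
|u(x')-\theta u(x)|^2\ge cs^2N/t.
$$

The right side exceeds $2s^2N$ if $\delta$ and $1/a$ are small enough. Since $t\ge1/a$, this proves (D1).

Take $b=c_0/(2a)$. Since $\Omega\ge e^{-CN/a^2}$, Eqs. (B3) and (D1) give, for large $a$ and small $\varepsilon$,

$$
\mathbb E_{J,W}Q\le\Omega^2e^{-3bN/2}.\tag{D2}
$$

### 2. Far pairs

Constants may now depend on $\delta$, but not on $a$. For a far pair in $T$, the parameters in (B1) satisfy

$$
w^2=V_*+O(\varepsilon),\qquad s^2=V_*(1-\theta^2)+O(\varepsilon),\qquad s>\delta.
$$

Round $\theta$ to a multiple of $\varepsilon$, still denoted $\theta$. Then $1-\theta^2\ge\delta^2/3$ and $|v\cdot v'-V_*\theta|\le C\varepsilon$.

Let $p_\theta$ be the density of standard Gaussian vectors $(X,X')$ with coordinatewise correlation $\theta$. Since

$$
|x'-\theta x|^2=N(1-\theta^2)+2\theta(N\theta-x\cdot x')+O(\varepsilon N),
$$

the pair density (B1) is at most

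$$
\Omega^2e^{C\varepsilon N}\exp\Big(\frac{C|\theta|}a\,|x\cdot x'-N\theta|\Big)\,p_\theta(x,x').\tag{D3}
$$

Under $p_\theta$, the square of the middle exponential has mean at most $2e^{C\theta^2N/a^2}$.

We next bound the probability of the required overlap

$$
v\cdot v'=\frac{g^2}N\sum_i\psi(X_i)\psi(X_i')\,B_i,\qquad B_i=\sigma\big(aW_i\cdot\psi(X)\big)\,\sigma\big(aW_i\cdot\psi(X')\big).
$$

Let $\varrho$ be the cosine of the angle between $\psi(X)$ and $\psi(X')$. Given $(X,X')$, the $B_i$ are i.i.d. in $[0,1]$. Each of their two factors has mean $\frac12$ and variance at most $\frac14$. The Hermite expansion therefore bounds the mean of $B_i$ by $(1+|\varrho|)/4$.

Because $\psi$ is odd, the same expansion gives $|\mathbb E\psi(X_i)\psi(X_i')|\le|\theta|\,\mathbb E\psi(G)^2$. By Bernstein's inequality, for $0<t\le1$, both $|\varrho|$ and $|\psi(X)\cdot\psi(X')|/N$ are at most $|\theta|+t$, outside probability $Ce^{-ct^2N}$.

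After conditional centering, the $i$th summand has conditional moment generating function at most $\cosh(\lambda X_iX_i')$. This has mean at most $e^{C\lambda^2}$ for $|\lambda|\le\frac14$. Combining these estimates,

$$
|v\cdot v'|\le\frac{g^2}4|\theta|(1+|\theta|)+Ct
$$

outside probability $Ce^{-ct^2N}$.

For large $a$, the first term on the right is at most $V_*|\theta|-c|\theta|$, because $1-|\theta|\ge\delta^2/6$. Take $t$ to be a small multiple of $|\theta|$. If $|\theta|\ge C'\varepsilon$, the required overlap then has probability at most $Ce^{-c\theta^2N}$.

Apply the Cauchy–Schwarz inequality to (D3). For large $a$, the factor $e^{-c\theta^2N}$ dominates $e^{C\theta^2N/a^2}$. For $|\theta|<C'\varepsilon$ no probability bound is needed. Summing over the $O(1/\varepsilon)$ values of $\theta$ and adding (D2) gives

$$
\mathbb E_{J,W}Z^2\le\Omega^2e^{C\varepsilon N}.
$$

### 3. Proof of Theorem 3

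By Markov's inequality, (A3) holds conditionally on $W$, with $C\varepsilon$ in place of $\varepsilon$, with probability tending to one. Proposition 7 and Lemma 10 give topological complexity whenever $|g^2-2|\le1/a$ and $\alpha_r\ge a^{3/2}$.

It remains to treat larger gains. At $g^2=2+1/a$, some small $\Delta$ satisfies $q(\Delta)/2>\Delta$. By (9), $V(\Delta)>\Delta$ once $\alpha_r$ is large enough, and by monotonicity this remains true for all larger $g$ and $\alpha_r$. Since $V$ is bounded, a nonzero mean-field solution exists. Equation (7) and Theorem 2 apply. We may thus take $g_0=\sqrt{2-1/a}$ and $\alpha_0$ sufficiently large. ∎

## Appendix E: Details of the relaxation to the origin

Write $y=\phi(h)\odot\sigma_r(r)$ and $|\cdot|_N=|\cdot|/\sqrt N$. We call $d^h=Jy$, $d^r=W\phi(h)$ and $d^z=U\phi(h)$ the *drives*.

We use Gaussian conditioning as in [23]. Suppose that $J$ is applied to vectors $y_1,\dots,y_n$, each determined by earlier products with $J$, $W$ or $U$. Apply Gram–Schmidt to obtain orthonormal vectors $e_k$, choosing any new orthogonal direction at a degenerate step. Each $\sqrt NJe_k$ is standard Gaussian and independent of the past. Hence

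$$
Jy_k=\Xi p_k,\qquad|p_k|=|y_k|_N,\tag{E1}
$$

where $\Xi$ is an $N\times n$ standard Gaussian matrix. The matrices obtained in this way from $J$, $W$ and $U$ are independent.

### 1. The activity becomes small

**Lemma 11.** *Under the assumptions of Theorem 4, for each $\delta>0$ there are $t_1,c>0$ such that, for every fixed admissible initial state, $|(h,r,z)(t_1)|_N\le\delta$ with probability at least $1-e^{-cN}$.*

*Proof. Sampling the drives.* Fix $t_1$ for now. Consider a sampled network whose drives are recomputed at multiples of a step $\vartheta$ and held constant in between. Mark its variables with tildes. Its drives have the form (E1), with coefficient vectors of norm at most one.

For fixed $M$ and $n$, Gaussian concentration and a finite net show that, outside probability $e^{-cN}$,

$$
\big|(|\Xi p|-M)_+\big|_N\le Ce^{-M^2/4}\qquad\text{for all }|p|\le1.
$$

The inner absolute value and the positive part act coordinatewise. Since $|\tilde h_i(t)|\le|h_i(0)|+\int_0^{t_1}|\tilde d^h_i|$, Minkowski's inequality and (8) give $|(|\tilde d^h-\tilde h|-M)_+|_N\le Ce^{-cM^2}$. The constants in this bound do not depend on $\vartheta$.

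Let $D(t)$ be the distance between the true and sampled states in the norm $|\cdot|_N$. Their drives differ by at most $C(D+\vartheta)$. The only other term needing attention satisfies

$$
\big|(\sigma_z(z)-\sigma_z(\tilde z))\odot(\tilde d^h-\tilde h)\big|_N\le CMD+Ce^{-cM^2}.
$$

Gronwall's inequality gives $D\le Ce^{CM}(\vartheta+e^{-cM^2})$. This is as small as desired if $M$ is large and then $\vartheta$ is small. It therefore suffices to treat the sampled network, with $t_1$ chosen independently of $\vartheta$. We drop the tildes.

*Freezing the coefficients.* The state of neuron $i$ depends on its initial state, on row $i$ of the three Gaussian matrices, and on the array of coefficient vectors. That array lies in a compact set whose dimension does not depend on $N$. For a fixed array, the neurons are independent.

We have $|h_i|\le|h_i(0)|+|\Xi_i|$. Hence neurons with a large row or a large initial state contribute arbitrarily little to the averages of $h_i^2$, $\phi(h_i)^2$ and $y_i^2$, outside probability $e^{-cN}$. For the other neurons these quantities are bounded and Lipschitz in the array. Hoeffding's inequality and a finite net show that, at the sample times, the three averages are within any fixed tolerance of their fixed-array expectations. This holds for all arrays at once, outside probability $e^{-cN}$.

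*Iterating the variance map.* Fix an array whose coefficient vectors for $d^h$ have norm at most $\sqrt\Delta$ during $[t-t_0,t]$. Put

$$
w_i=\exp\Big(-\int_{t-t_0}^t\sigma_z(z_i(s))\,ds\Big).
$$

Given the path $z_i$, the value $h_i(t)$ is a convex combination of $h_i(0)$ and past drives. It is therefore Gaussian, with mean at most $w_i|h_i(0)|$ in absolute value and standard deviation at most $\sqrt\Delta+w_i$.

The population average of $\mathbb Ez_i(s)^2$ is at most $R^2+1$ at all times. By Markov's inequality, for most $i$ and with high probability, $\sigma_z(z_i)$ is bounded below during half of the window. Thus the population average of $\mathbb Ew_i$ tends to zero as $t_0\to\infty$, uniformly in $N$, $t$, $\vartheta$ and the array. Since $q$ is nondecreasing, the average of $\mathbb E\phi(h_i(t))^2$ is at most $q(\Delta)+o(1)$, where $o(1)$ refers to $t_0\to\infty$.

For the actual array, (E1) turns this into a bound on the coefficient vectors for $d^r$. For a fixed array, $r_i$ is Gaussian and independent of $h_i$, and it forgets its past at rate $1/\tau_r$. Using the monotonicity in (9), we conclude that a bound $|y|_N^2\le\Delta$, valid from some time until $t_1$, improves after a further time $2t_0$ to $|y|_N^2\le V(\Delta)$, up to an arbitrarily small error.

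Initially $|y|_N^2\le1$. The iterates of $V$ starting from $1$ tend to zero, because $V$ is continuous and $V(\Delta)<\Delta$. After a fixed number of windows, $|y|_N$ and $|\phi(h)|_N$ are therefore as small as desired. One further window makes $|r|_N$ and $|z|_N$ small. It also makes $|h|_N$ small, by the bounds on its conditional mean and variance together with (8). ∎

### 2. Small activity cannot sustain itself

**Lemma 12.** *For the unbiased network with $g<2$, there is $\delta>0$ such that, with probability tending to one, every trajectory starting in the ball $|(h,r,z)|_N\le\delta$ converges to the origin.*

*Proof. Two matrix estimates.* Bai and Yin [24] proved that $\limsup_{N\to\infty}\|J^n\|\le n+1$ almost surely for each fixed $n$. Choose $1<\varrho<2/g$. Applying their result to one large power and using submultiplicativity gives, with probability tending to one,

$$
\|J^n\|\le C\varrho^n\qquad\text{for all }n.\tag{E2}
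$$

Next let $B$ be $J^{n+1}$ or $UJ^n$, with $n\ge0$ fixed, and let $\omega>0$. For fixed unit vectors $e,e'$, Eq. (E1) gives $|e\cdot Be'|\le3^n|\Xi^Te|/\sqrt N$ when $\|J\|\le3$. This exceeds $\omega/2$ with probability at most $e^{-cN}$. There are $\frac14$-nets for all coordinate spheres of dimension at most $\beta N$ with $e^{O(\beta\log(1/\beta))N}$ points in total. For small $\beta$, a union bound therefore gives, with probability tending to one,

$$
\|B_{SS}\|\le\omega\qquad\text{for every set }S\text{ with }|S|\le\beta N.\tag{E3}
$$

*An energy bound.* Let $\|\cdot\|_t$ denote the norm in $L^2([0,t])$, and put $X_0=|(h,r,z)(0)|$. Let $\mathcal K$ be causal convolution with $\frac12e^{-s/2}$, an operator of norm at most one. Define the errors of the linear approximation by

$$
f=y-\tfrac g2\mathcal Kd^h,\qquad f'=\phi(h)-g\mathcal Kd^h.
$$

For a set $S$ of neurons write $E_S=\|f_S\|_t+\|f'_S\|_t$, and write $E$ when $S$ is the whole network. By (E2),

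$$
d^h=\sum_{n\ge0}\big(\tfrac g2\mathcal K\big)^nJ^{n+1}f,\qquad d^z=Uf'+g\mathcal KUd^h.
$$

All three drives thus have norm at most $CE$. Apply (E3) to finitely many terms of these series and (E2) to the rest. For any $\omega>0$, we find $\beta>0$ such that

$$
\|d^h_S\|_t+\|d^z_S\|_t\le\omega E_S+CE_{S^c}\qquad\text{whenever }|S|\le\beta N.\tag{E4}
$$

Let $S$ be the set of neurons for which $|h_i|$, $|r_i|$ or $|z_i|$ exceeds a small number $\varepsilon$ at some time in $[0,t]$. The constants $C$ here and below do not depend on $t$, $\omega$, $\beta$ or $\varepsilon$.

For $i\notin S$, the update gate is within $C\varepsilon$ of $\frac12$. The difference $k_i=h_i-\mathcal Kd_i^h$ satisfies

$$
\dot k_i=-\tfrac12k_i+(\sigma_z(z_i)-\tfrac12)(d_i^h-h_i).
$$

Also $|y_i-gh_i/2|+|\phi(h_i)-gh_i|\le C\varepsilon|h_i|$. These facts give

$$
E_{S^c}\le C\varepsilon E+CX_0.\tag{E5}
$$

For any $i$, integrate the time derivative of $g^{-1}\log\cosh(gh_i)$ and use $h\phi(h)\ge\phi(h)^2/g$. The result is

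$$
\frac1g\int_0^t\sigma_z(z_i)\,\phi(h_i)^2\,ds\le\frac g2h_i(0)^2+\|\phi(h_i)\|_t\,\|d_i^h\|_t.
$$

Moreover $\phi(h_i)^2\le4\sigma_z(z_i)\phi(h_i)^2+Cz_i^2$, because $\sigma_z(z_i)<\frac14$ forces $|z_i|$ away from zero. Therefore

$$
\|\phi(h_i)\|_t\le C\big(\|d_i^h\|_t+\|z_i\|_t+|h_i(0)|\big).
$$

Since $\|z_i\|_t\le\|d_i^z\|_t+C|z_i(0)|$ and $|y_i|\le|\phi(h_i)|$, it follows that

$$
E_S\le C\big(\|d^h_S\|_t+\|d^z_S\|_t+X_0\big).\tag{E6}
$$

Fix $\omega$ and $\varepsilon$ small. Equations (E4)–(E6) then give $E\le CX_0$, provided that $|S|\le\beta N$.

*Continuation to all times.* Define the continuous function

$$
\Gamma(t)=\sum_i\sup_{s\le t}\big(h_i^2+r_i^2+z_i^2\big)(s).
$$

We have $\frac d{dt}h_i^2\le\frac12(d_i^h)^2$, and similar bounds hold for $r_i$ and $z_i$. Hence $\Gamma(t)\le X_0^2+CE^2$. If $\Gamma(t)\le\beta\varepsilon^2N$, then $|S|\le\beta N$, and so $\Gamma(t)\le C_1X_0^2$ for a constant $C_1\ge1$.

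Choose $\delta$ with $C_1\delta^2<\beta\varepsilon^2$. By continuity, $\Gamma$ never reaches $\beta\varepsilon^2N$. All the drives therefore belong to $L^2([0,\infty))$, which implies $r,z\to0$. Each $h_i$ then solves a linear equation with damping bounded below and square-integrable forcing, so $h\to0$. ∎

### 3. Proof of Theorem 4

Let $\mathcal G$ be the event of Lemma 12. By Lemma 11, for each admissible initial state, the probability that $\mathcal G$ holds and the trajectory fails to converge is at most $e^{-cN}$. Integrate this bound against $\mu_N$ and apply Markov's inequality. With probability tending to one, the nonconverging states have $\mu_N$-measure at most $e^{-cN/2}$. ∎
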